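# ONE-SIDED MARGINS AND THE LIMITS OF OPTIMAL AGGREGATION OF CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The margin assumption behind fast classification rates bounds the mass of the points where the regression function is slightly above or slightly below $1/2$. For Bayes sets in a class with bracketing entropy exponent $0<\rho<1$, we show that a bound on one specified side gives the same rates. For Hölder boundary fragments with uniform design, we find the minimax risk, up to constants, under an arbitrary family of bounds on the two sides. We construct an aggregate that adapts to both margin exponents and to the complexity, at the price of one additive term that does not involve $\rho$, and we prove a lower bound showing when this price must be paid. Finally, in the boundary fragment model, we consider penalized empirical risk minimization with a label-free penalty, over a nonrandom sieve with the same entropy exponent. If such a classifier is rate optimal when the regression function jumps on one side, then it is not even uniformly consistent under the usual margin assumption.

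*Key words and phrases.* Classification, margin, aggregation of classifiers, minimax lower bounds, pretesting, penalization.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$, $n\ge4$, be independent copies of a pair $(X,Y)$ with law $\pi$ on $\mathbf R^d\times\{0,1\}$. Write $P$ for the law of $X$ and $P_n$ for the empirical measure of the $X_i$. Put
$$f(x)=2E(Y\mid X=x)-1,\qquad G^*=\{x:f(x)\ge0\}.$$
We identify a classifier with the Borel set $G$ on which it predicts 1. Its misclassification probability $R(G)$ is smallest at $G^*$, and $R_n(G)$ denotes its proportion of errors on the sample. We use the notation
$$d(G,G^*)=R(G)-R(G^*)=\int_{G\triangle G^*}|f|\,dP,$$
$$d_\triangle(G,G')=P(G\triangle G'),\qquad d_{\triangle,e}(G,G')=P_n(G\triangle G').$$
The maximal risk of a possibly randomized classifier $\hat G$ over a set $\mathcal P$ of laws is
$$\mathcal R_n(\hat G,\mathcal P)=\sup_{\pi\in\mathcal P}E\,d(\hat G,G^*).$$

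The margin of $\pi$ has two sides, described by the *profiles*
$$m_-(t)=P(-t\le f<0),\qquad m_+(t)=P(0\le f\le t).$$
The usual margin assumption is $m_-(t)+m_+(t)\le Ct^\alpha$. Suppose that it holds, and that $G^*$ lies in a class whose $\delta$-entropy with bracketing is $O(\delta^{-\rho})$, $0<\rho<1$. Mammen and Tsybakov (1999) and Tsybakov (2004) showed that the optimal rate is then $n^{-\beta(\alpha,\rho)}$, where
$$\beta(\alpha,\rho)=\frac{1+\alpha}{2+\alpha+\alpha\rho},\qquad \beta(\infty,\rho)=\frac1{1+\rho}. \tag{1}$$
In terms of the margin parameter $\kappa=(1+\alpha)/\alpha$, this exponent is $\kappa/(2\kappa+\rho-1)$. It is strictly increasing in $\alpha$.

Tsybakov (2004) proved that empirical risk minimization (ERM) over a sieve attains this rate without knowing $\alpha$. He also gave a pretesting scheme that adapts to $\rho$, up to a logarithm, and asked whether penalization could do the same. Adaptive penalties were later given by Tsybakov and van de Geer (2005) and Koltchinskii (2006). Schemes based on sample splitting appear in Boucheron, Bousquet and Lugosi (2005) and Lecué (2007). For Vapnik–Chervonenkis classes, see Massart and Nédélec (2006) and the sharp bound of Hanneke, Wang and Xu (2026). The margin conditions in all these works are two-sided. If $m_-$ and $m_+$ have different exponents, the resulting bounds depend on the worse one.

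This paper has three aims.

1. We show that the minimax rate depends on the *better* exponent. More generally, for Hölder boundary fragments with uniform design, we find the minimax risk under any family of bounds on the profiles (Theorem 1).
2. We construct a pretesting aggregate that uses the asymmetry without knowing the exponents or the complexity, and we bound the price of this adaptation from below (Theorems 2 and 3).
3. We show that penalized ERM cannot do the same if the penalty ignores the labels and the sieve is nonrandom and not too large (Theorem 4).

The basic device is to move the decision threshold, as in cost-sensitive learning [Elkan (2001)]. Its closest earlier use that we know of is the offset of Rigollet and Vert (2009) for density level sets. Their offset handles a flat part lying exactly at the level, for the loss $d_\triangle$. They keep a two-sided condition off the flat part, and need no offset for their analogue of $d$. Bousquet and Zhivotovskiy (2021) obtain fast rates without a margin assumption by allowing the classifier to abstain. Here the loss remains the ordinary excess risk.

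## 2. Results for a known class

We give each side of the margin its own exponent. The constant $C_0\ge1$ is fixed throughout.

**(A1) Assumption on the margins.** For some $\alpha_-,\alpha_+\in[0,\infty]$,
$$m_-(t)\le C_0t^{\alpha_-},\qquad m_+(t)\le C_0t^{\alpha_+},\qquad 0<t\le1/2.$$

Exponent $0$ imposes nothing on its side. Exponent $\infty$, with the convention $t^\infty=0$, means that $|f|>1/2$ on that side.

Let $\mathcal H_B(\delta,\mathcal N)$ be the logarithm of the smallest number of brackets $\{G:G^L\subseteq G\subseteq G^U\}$, with $P(G^U\setminus G^L)\le\delta$, needed to cover a class $\mathcal N$.

**(A2) Assumption on the sieve.** The class $\mathcal N$ is nonrandom and countable. For some $A>0$ and $0<\rho<1$,
$$\mathcal H_B(\delta,\mathcal N)\le A\delta^{-\rho},\qquad 0<\delta\le1,$$
and $\mathcal N$ contains a set within $d_\triangle$-distance $An^{-1/(1+\rho)}$ of $G^*$.

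For $0<|t|\le1/4$, define the *tilted classifier*
$$\hat G_t=\arg\min_{G\in\mathcal N}\{R_n(G)-tP_n(G)\}. \tag{2}$$
All minimizers are chosen measurably. For $0\le\rho<1$ and $t>0$ put
$$\psi_\rho(t)=t(nt^2)^{-1/(1+\rho)}=n^{-1/(1+\rho)}t^{-\sigma},\qquad \sigma=\frac{1-\rho}{1+\rho}.$$

**Proposition 1.** *Under* (A2), *for $0<t\le1/4$,*
$$E\big[d(\hat G_t,G^*)+t\,d_\triangle(\hat G_t,G^*)\big]\le C\big[\psi_\rho(t)+t\,m_-(2t)\big],$$
*where $C$ depends only on $A$ and $\rho$. The same bound holds for $\hat G_{-t}$, with $m_+$ in place of $m_-$.*

To see how far this can be pushed, we allow arbitrary bounds on the profiles.

**Definition 1.** A *margin specification* is a nonempty family $\Phi$ of pairs $(\varphi_-,\varphi_+)$ of nondecreasing functions from $(0,1/2]$ to $[0,1]$. A law *obeys* $\Phi$ if $m_-\le\varphi_-$ and $m_+\le\varphi_+$ on $(0,1/2]$ for some pair in $\Phi$.

Two functions summarize a specification:
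$$\underline\varphi(t)=\sup_\Phi\min\{\varphi_-(t),\varphi_+(t)\},\qquad \overline\varphi(t)=\min\Big\{\sup_\Phi\varphi_-(t),\ \sup_\Phi\varphi_+(t)\Big\}.$$
Set
$$r_n(\Phi)=n^{-1/(1+\rho)}+\sup_{0<t\le1/2}\min\{t\underline\varphi(t),\psi_\rho(t)\}+\sup_{0<t\le1/2}\min\{t\overline\varphi(t),\psi_0(t)\}. \tag{3}$$

All our lower bounds concern the following model. Fix $d\ge2$, $\gamma>d-1$ and $L>0$. Let $\Sigma(\gamma,L)$ be the Hölder class of functions $b:[0,1]^{d-1}\to[0,1]$ with smoothness $\gamma$ and constant $L$. Let $\mathcal G_{\rm frag}$ consist of the sets
$$G_b=\{x\in[0,1]^d:x_d\le b(x_1,\dots,x_{d-1})\},\qquad b\in\Sigma(\gamma,L).$$
Denote by $\mathcal P(\Phi)$ the set of laws that obey $\Phi$, have $P$ uniform on $[0,1]^d$, and have $G^*\in\mathcal G_{\rm frag}$. Define $\mathcal P(\alpha_-,\alpha_+)$ in the same way from (A1). In this model $\rho=(d-1)/\gamma$, and any countable dense subclass of $\mathcal G_{\rm frag}$ satisfies (A2) [see Mammen and Tsybakov (1999)].

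**Theorem 1.** *Let $\Phi$ be any margin specification.*

(a) *There is a classifier, depending on $\Phi$, $\mathcal N$ and $\rho$, whose risk is at most $Cr_n(\Phi)$ for every law that obeys $\Phi$ and satisfies* (A2). *The constant $C$ depends only on $A$ and $\rho$.*

(b) *With $\rho=(d-1)/\gamma$, every classifier satisfies $\mathcal R_n(\hat G,\mathcal P(\Phi))\ge c\,r_n(\Phi)$, where $c>0$ depends only on $\gamma,L,d$.*

**Corollary 1.** *In the boundary fragment model the following hold.*

(a) *The minimax risk over $\mathcal P(\alpha_-,\alpha_+)$ is of order $n^{-\beta(\alpha,\rho)}$, where $\alpha=\max(\alpha_-,\alpha_+)$.*

(b) *For $a\le\alpha$, the minimax risk over $\mathcal P(\alpha,a)\cup\mathcal P(a,\alpha)$ is of order $n^{-\beta(\alpha,\rho)}+n^{-\beta(a,0)}$.*

(c) *For fixed $\Phi$, the minimax risk over $\mathcal P(\Phi)$ is $o(n^{-1/2})$ if and only if at least one of $\sup_\Phi\varphi_-(t)$ and $\sup_\Phi\varphi_+(t)$ tends to zero as $t\to0$.*

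Parts (a) and (b) follow by solving $t^{1+\alpha}=\psi_\rho(t)$ and $t^{1+a}=\psi_0(t)$. For necessity in (c), take $t=n^{-1/2}$ in the last term of (3). For sufficiency, split both suprema at $t=Kn^{-1/2}$, use $\underline\varphi\le\overline\varphi$, and let $n$ and then $K$ tend to infinity.

**Remarks.** (i) The classes $\mathcal P(\alpha,0)$ and $\mathcal P(\alpha,\alpha)$ have the same minimax rate. Thus half of the margin assumption can be dropped at no cost. By (c), the other half cannot.

(ii) By (b), the complexity interacts only with the better side. Not knowing which side is better adds the rate of a two-point problem under the worse exponent.

## 3. Aggregation

Now let $\mathcal N_1,\dots,\mathcal N_N$ be nonrandom countable sieves, of which an unknown one satisfies (A2). They need not be nested, and the procedure does not use their complexities.

Split the sample into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let
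$$\mathcal T=\{2^{-k}:k\ge2,\ 2^{-k}\ge1/n\}.$$
On the first part, compute (2) for every sieve and every tilt $\pm t$ with $t\in\mathcal T$. This gives $M=2N|\mathcal T|$ candidates.

In the rest of the construction, $R_n$, $P_n$ and $d_{\triangle,e}$ refer to the second part. Define the thresholds
$$T(H,H')=2\sqrt{\lambda\,d_{\triangle,e}(H,H')}+4\lambda,\qquad \lambda=\frac{\log(6M^2n)}{n_2}.$$
List the candidates **by decreasing empirical mass**:
$$P_n(H_1)\ge\dots\ge P_n(H_M).$$
Start with $H_1$ as the incumbent. For $k=2,\dots,M$, replace the incumbent $H$ by $H_k$ if
$$R_n(H)-R_n(H_k)>T(H,H_k).$$
The aggregate $G_n^*$ is the last incumbent.

**Theorem 2.** *Suppose that one of the sieves satisfies* (A2). *Then, for all $t\in\mathcal T$ and $0<s\le1/2$,*
$$E\,d(G_n^*,G^*)\le C\Big[\psi_\rho(t)+t\min\{m_-(2t),m_+(2t)\}+s\,m_-(s)+\frac\lambda t+\frac\lambda s\Big], \tag{4}$$
*where $C$ depends only on $A$ and $\rho$. If also* (A1) *holds and $\log N=O(\log n)$, then, with $\alpha=\max(\alpha_-,\alpha_+)$ and uniformly over such laws,*
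$$E\,d(G_n^*,G^*)=O\Big(n^{-\beta(\alpha,\rho)}+\Big(\frac{\log n}n\Big)^{\beta(\alpha_-,0)}\Big). \tag{5}$$

If $\alpha_-=\alpha>0$, the second term is negligible, and $G_n^*$ attains the rate of Corollary 1(a) with no logarithm. This covers the usual symmetric assumption. If $\alpha_->0$ and $\alpha_-\ne\alpha_+$, the bound (5) is smaller by a power of $n$ than the two-sided rate $n^{-\beta(\min(\alpha_-,\alpha_+),\rho)}$.

The aggregate resolves doubts in favor of the label 1. The second term in (5) is the cost of this preference when it points the wrong way. The next theorem shows that such a cost, including its logarithm, is forced.

**Theorem 3.** *Let $0\le a<\infty$ and $b>\beta(a,0)$. If a sequence of classifiers satisfies $\mathcal R_n(\hat G_n,\mathcal P(\infty,a))=O(n^{-b})$, then*
$$\liminf_{n\to\infty}\Big(\frac n{\log n}\Big)^{\beta(a,0)}\mathcal R_n(\hat G_n,\mathcal P(a,\infty))>0.$$

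**Corollary 2.** *Suppose that $\hat G_n$ attains the minimax rate $n^{-1/(1+\rho)}$ on $\mathcal P(\infty,0)$. Then its maximal risk over $\mathcal P(\alpha_-,\alpha_+)$ is at least of the order displayed in* (5), *for every pair $(\alpha_-,\alpha_+)$ except possibly $((1-\rho)/\rho,\infty)$.*

Indeed, the first term of (5) is a lower bound by Corollary 1. If $\beta(\alpha_-,0)<1/(1+\rho)$, the second is a lower bound by Theorem 3 with $a=\alpha_-$. Otherwise the first term dominates the second, except at the excluded pair.

We now ask whether a penalty could replace the pairwise tests.

**Definition 2.** A *penalized classifier of size $\varepsilon$* has the form
$$\hat G\in\arg\min_{G\in\mathcal C}\{R_n(G)+\operatorname{pen}(G)\}.$$
Here $\mathcal C$ is a nonrandom countable class with $\mathcal H_B(\varepsilon,\mathcal C)\le n\varepsilon$. The real function $\operatorname{pen}$ may depend on $n$, on $X_1,\dots,X_n$ and on independent randomness, but not on the labels. The minimum is assumed to be attained for every vector of labels.

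A class satisfying the entropy bound in (A2) gives size $O(n^{-1/(1+\rho)})$. Subject to the size condition, the definition includes ERM, structural risk minimization, the tilted classifiers (2), and any deterministic penalty on individual sets. It also includes Gibbs classifiers on finite classes, which arise by adding independent Gumbel variables to the criterion.

**Theorem 4.** *Let $0\le\alpha<\infty$, $0<\tau\le1$ and $C_1>0$. Let $\hat G$ be a penalized classifier of size at most $C_1\psi_\rho(\tau)$ such that*
$$\mathcal R_n(\hat G,\mathcal P(\infty,\alpha))\le C_1\psi_\rho(\tau).$$
*Then*
$$\mathcal R_n(\hat G,\mathcal P(\alpha,\alpha))\ge\frac{c\,\tau^{1+\alpha}}{\log^K(e/\tau)},$$
*where $K=1+2(1+\alpha)/\sigma$, and $c>0$ depends only on $\gamma,L,d,\alpha,C_1$.*

**Corollary 3.** *Let $0\le\alpha<\infty$, and let $\hat G_n$ be penalized classifiers of size $O(n^{-1/(1+\rho)})$.*

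(a) *If $\hat G_n$ attains the minimax rate on $\mathcal P(\infty,\alpha)$, then its maximal risk over $\mathcal P(\alpha,\alpha)$ stays bounded away from zero.*

(b) *If $\hat G_n$ attains the minimax rate on $\mathcal P(\alpha,\alpha)$ up to a power of $\log n$, then its maximal risk over $\mathcal P(\infty,\alpha)$ is not $O(n^{-b})$ for any $b>\beta(\alpha,\rho)$.*

For (a), take $\tau=1$. For (b), we may assume that $b\le1/(1+\rho)$ and solve $\psi_\rho(\tau)=n^{-b}$. Then $\tau^{1+\alpha}$ exceeds $n^{-\beta(\alpha,\rho)}$ by a power of $n$.

**Remarks.** (i) For $0<\alpha<\infty$, the aggregate $G_n^*$ attains the minimax rate on both classes in Corollary 3 at once. The obstruction for penalties is present even when $\alpha$ and $\rho$ are known.

(ii) Theorem 4 is sharp up to the logarithm for $\tau\ge n^{-1/(2+\alpha+\alpha\rho)}$. By Proposition 1, the linear penalty $-(\tau/4)P_n(G)$ gives risks $O(\psi_\rho(\tau))$ and $O(\tau^{1+\alpha})$ on the two classes. So no admissible penalty trades these risks essentially better than a fixed tilt.

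## 4. Discussion

The first question is why the better exponent can matter, given that (1) is known to be optimal. A lower bound needs a region on which $f$ could be either slightly positive or slightly negative. A condition on one side already limits the mass of such a region. The classical constructions are symmetric, so they do not show that the second condition is redundant.

To use this redundancy, a procedure has to treat the labels differently. The map that replaces $x_d$ by $1-x_d$ and $y$ by $1-y$ exchanges the two strip laws of Section 5. A classifier that commutes with this map has the same risk under both. By (6) below, its maximal risk over $\mathcal P(\infty,0)$ is at least $cn^{-1/2}$, whereas the minimax rate there is $n^{-1/(1+\rho)}$.

The second question is why tests succeed where penalties fail. The tilt needed to compare two sets at distance $\delta$ is about $n^{-1/2}\delta^{-(1+\rho)/2}$, which decreases with $\delta$. A pairwise test can use a different tolerance at each distance. The increments of a penalty, however, add up along a chain of sets. The large tilt required at short distances is therefore also imposed at long distances. The proof of Theorem 4 makes this precise by an argument of envelope type [compare Milgrom and Segal (2002)].

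Our aggregate belongs to the pretesting family of Lepski (1990) and Tsybakov (2004). Its new feature is that candidates are ordered by mass rather than by complexity. Unlike the scheme of Tsybakov (2004), it splits the sample. Theorem 4 does not cover penalties that depend on the labels, such as localized Rademacher penalties, or sieves that violate the size condition.

## 5. Proofs of the theorems

Write $d(G)=d(G,G^*)$, $d_\triangle(G)=d_\triangle(G,G^*)$ and $Z_i=2Y_i-1$. For $0<|t|\le1/4$ define
$$D_t(G)=d(G)+|t|\,d_\triangle(G),\qquad \Lambda_n(G)=\frac1n\sum_{i=1}^n(Z_i+t)(I_{G^*}-I_G)(X_i),$$
$$\Lambda(G)=E\Lambda_n(G),\qquad V_t(\mathcal C)=\sup_{G\in\mathcal C}\Big(|\Lambda_n(G)-\Lambda(G)|-\frac{|t|}4d_\triangle(G)\Big)_+.$$

**Lemma 1.** *Let $\hat G$ minimize $R_n-tP_n$ over a class $\mathcal C$. Put $m=m_-$ if $t>0$ and $m=m_+$ if $t<0$. Then, for every $G^\circ\in\mathcal C$,*
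$$D_t(\hat G)\le15D_t(G^\circ)+16|t|\,m(2|t|)+24V_t(\mathcal C).$$

Lemmas 1–4 are proved in Section 6.

**Proof of Proposition 1.** Apply Lemma 1 to the set $G^\circ$ provided by (A2). It satisfies $D_{\pm t}(G^\circ)\le2An^{-1/(1+\rho)}\le2A\psi_\rho(t)$. Lemma 5 in the Appendix gives $EV_{\pm t}(\mathcal N)\le C\psi_\rho(t)$. $\square$

**Proof of Theorem 1(a).** Put $r=r_n(\Phi)$, and define $s_1,s_0$ by
$$\psi_\rho(s_1)=\psi_0(s_0)=2r.$$
Both lie in $(0,1/2]$, because $r\ge n^{-1/(1+\rho)}$. By (3),
$$s_1\underline\varphi(s_1)\le r,\qquad s_0\overline\varphi(s_0)\le r.$$
We also have $s_0\le s_1+2r$. Indeed, if $s_1\ge n^{-1/2}$, then $\psi_0(s_1)\le\psi_\rho(s_1)=\psi_0(s_0)$, so $s_0\le s_1$. Otherwise $2r>n^{-1/2}$, and $s_0=1/(2nr)<2r$.

On the first half of the sample, compute the two classifiers (2) with tilts $\pm s_1/2$. Every law obeying $\Phi$ has $\min\{m_-(s_1),m_+(s_1)\}\le\underline\varphi(s_1)$. By Proposition 1, one of the two classifiers, say $G^\circ$, satisfies $E[d(G^\circ)+s_1d_\triangle(G^\circ)]\le Cr$. Since $s_0\le s_1+2r$, also
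$$E[d(G^\circ)+s_0d_\triangle(G^\circ)]\le Cr.$$

Take $t=s_0/2$ if $\overline\varphi(s_0)=\sup_\Phi\varphi_-(s_0)$, and $t=-s_0/2$ otherwise. Choose between the two classifiers by minimizing $R_n-tP_n$ on the second half, and apply Lemma 1 conditionally on the first half. Its margin term satisfies $|t|m(2|t|)\le r$.

The variance of $\Lambda_n(G)$ on the second half is at most $4d_\triangle(G)/n_2$. The inequality $(x-y)_+\le x^2/(4y)$ therefore bounds $EV_t$, for a class of two sets, by $8/(n_2|t|)\le Cr$. All three terms in Lemma 1 thus have expectation at most $Cr$. $\square$

The lower bounds use one testing inequality and two constructions.

*Testing.* Suppose that $\pi_+$ and $\pi_-$ have the same design and differ only in that $f=h$ or $f=-h$ on a set $S$, where $0<h\le1$ and $P(S)=w\le1/2$. Their Hellinger affinity is $1-w(1-\sqrt{1-h^2})\ge1-wh^2$. Put $U=P(\hat G\cap S)/w$. Le Cam's inequality $\int\min(p,q)\ge\frac12(\int\sqrt{pq})^2$ gives
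$$E_+(1-U)+E_-U\ge\tfrac12(1-wh^2)^{2n}\ge\tfrac12e^{-4nwh^2}. \tag{6}$$
The set $S$ contributes $hwE_+(1-U)$ and $hwE_-U$ to the two risks.

*Strips.* For $0<h,\delta\le1/2$, let
$$S=\{x\in[0,1]^d:(1-\delta)/2<x_d\le(1+\delta)/2\}.$$
The *strip laws* $\pi_\pm$ have uniform design, with $f=1$ below $S$, $f=-1$ above $S$, and $f=\pm h$ on $S$. Both Bayes sets belong to $\mathcal G_{\rm frag}$. On $(0,1/2]$, the law $\pi_+$ has $m_-=0$ and $m_+(t)=\delta I(t\ge h)$. For $\pi_-$ the two profiles are exchanged.

*Cells.* Fix an even $C^\infty$ function $\chi\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{k\in\mathbf Z}\chi(\cdot-k)=1$. For $0<\delta\le c_0$, let $q=\lfloor(c_0/\delta)^{1/\gamma}\rfloor$ and
$$\chi_k(x)=\prod_{i<d}\chi(qx_i-k_i),\qquad k\in\{0,\dots,q\}^{d-1}.$$
These functions sum to one on $[0,1]^{d-1}$. Choose $c_0=c_0(\gamma,L,d)\le1/4$ small enough that
$$s+\delta\sum_k\omega_k\chi_k\in\Sigma(\gamma,L)\qquad\text{for all }0\le s\le3/4\text{ and }\omega_k\in\{0,1\}.$$

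Divide the indices into $2^{d-1}$ groups according to the parities of their coordinates, and order the groups. For a given group, let $b_0$ equal $s$ plus $\delta$ times the sum of the $\chi_k$ over the earlier groups. For $k$ in the given group, put
$$S_k=\{b_0<x_d\le b_0+\delta\chi_k\},\qquad w_k=P(S_k),\qquad B_\omega=G_{b_0}\cup\bigcup_{k:\,\omega_k=1}S_k.$$
The cells are disjoint and $B_\omega\in\mathcal G_{\rm frag}$. Moreover $w_k\asymp\delta^{1+\rho}$ and $W=\sum_kw_k\asymp\delta$, with constants depending only on $\gamma,L,d$. Writing $B(s)=\{x\in[0,1]^d:x_d\le s\}$, the cells of all the groups partition $B(s+\delta)\setminus B(s)$.

**Proof of Theorem 1(b).** Fix $0<h\le1/2$ with $\underline\varphi(h)>0$. Take one group of cells with $s=1/4$ and
$$\delta=c_0\min\{\underline\varphi(h),(nh^2)^{-1/(1+\rho)}\}.$$
Consider the laws with Bayes set $B_\omega$, with $|f|=h$ on these cells and $|f|=1$ elsewhere. Both profiles are at most $\delta I(t\ge h)$. Some pair in $\Phi$ has $\min\{\varphi_-(h),\varphi_+(h)\}\ge\delta$, so all these laws obey $\Phi$.

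We have $nw_kh^2\le C$. Following Assouad's method, average the risk over $\omega$ and apply (6) to each cell. This gives the lower bound $chW\ge c'h\delta$. Taking the supremum over $h$ yields the second term of (3).

The same argument with $h=1$ and $\delta=c_0n^{-1/(1+\rho)}$ yields the first term, since both profiles then vanish on $(0,1/2]$.

For the third term, let $\overline\varphi(h)>0$ and use the strip laws with $\delta=\frac12\min\{\overline\varphi(h),(nh^2)^{-1}\}$. Each obeys $\Phi$, possibly through a different pair. By (6), one of the two risks is at least $ch\delta$. $\square$

For the aggregate we need the following consequence of Bernstein's inequality. All empirical quantities in it refer to the second part of the sample.

**Lemma 2.** *With probability at least $1-1/n$, all pairs of candidates satisfy*
$$|R_n(H)-R_n(H')-R(H)+R(H')|\le T(H,H'),$$
$$P_n(H\setminus H')\le2P(H\setminus H')+2\lambda.$$

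**Proof of Theorem 2.** Work on the event of Lemma 2. On this event every replacement lowers the true risk of the incumbent.

Let $H^\circ$ be the candidate built from the sieve satisfying (A2), with tilt $t$ if $m_-(2t)\le m_+(2t)$ and tilt $-t$ otherwise. Let $H$ be the incumbent just after $H^\circ$ has been examined. Either $H=H^\circ$, or $H$ comes earlier in the list and was not replaced. In both cases
$$P_n(H)\ge P_n(H^\circ),\qquad d(G_n^*)\le d(H)\le d(H^\circ)+2T(H,H^\circ).$$

The first inequality allows one half of the symmetric difference to control the whole:
$$d_{\triangle,e}(H,H^\circ)\le2P_n(H\setminus H^\circ)\le4\big[P(H\setminus G^*)+d_\triangle(H^\circ)+\lambda\big].$$
Consequently,
$$\begin{aligned}2T(H,H^\circ)&\le8\sqrt{\lambda P(H\setminus G^*)}+8\sqrt{\lambda\,d_\triangle(H^\circ)}+16\lambda\\&\le\frac s2P(H\setminus G^*)+t\,d_\triangle(H^\circ)+\frac{32\lambda}s+\frac{32\lambda}t.\end{aligned}$$
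Since $f<0$ on $H\setminus G^*$, we have $P(H\setminus G^*)\le m_-(s)+d(H)/s$. Substituting and rearranging gives
$$d(G_n^*)\le d(H)\le2D_t(H^\circ)+s\,m_-(s)+\frac{64\lambda}s+\frac{64\lambda}t.$$
Take expectations and apply Proposition 1. The exceptional event contributes at most $1/n\le\lambda$. This proves (4).

To obtain (5), note that $\lambda\asymp(\log n)/n$. Take $s\asymp\lambda^{1/(2+\alpha_-)}$, or $s=1/2$ if $\alpha_-=\infty$.

If $\alpha>0$, take $t\asymp n^{-1/(2+\alpha+\alpha\rho)}$, or $t=1/4$ if $\alpha=\infty$. Then $nt^2$ grows as a power of $n$, so
$$\lambda/t\asymp\psi_\rho(t)(nt^2)^{-\rho/(1+\rho)}\log n=o(\psi_\rho(t)).$$
If $\alpha=0$, take $t\asymp\sqrt\lambda$. Every term in (4) is then $O(\sqrt\lambda)$. $\square$

**Proof of Theorem 3.** We use the change of measure argument of Lepski (1990) and Brown and Low (1996). Put $\theta=b-\beta(a,0)>0$, and take the strip laws with
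$$nh^{2+a}=\frac\theta6\log n,\qquad \delta=\frac{h^a}2.$$
For large $n$, we have $\pi_+\in\mathcal P(\infty,a)$ and $\pi_-\in\mathcal P(a,\infty)$. Let $U$ be as in (6). By Markov's inequality, the probability of $\{U<1/2\}$ under $\pi_+$ is $O(n^{-b}/(h\delta))=O(n^{-\theta})$.

Under $\pi_+$, the likelihood ratio of the samples has second moment
$$\Big(1+\frac{4\delta h^2}{1-h^2}\Big)^n\le e^{6n\delta h^2}=n^{\theta/2}.$$
By the Cauchy–Schwarz inequality, the probability of $\{U<1/2\}$ also tends to zero under $\pi_-$. The risk under $\pi_-$ is therefore eventually at least $h\delta/4\asymp((\log n)/n)^{\beta(a,0)}$. $\square$

We turn to penalized classifiers. Let $\xi$ consist of the design points and the randomness in the penalty. For a set $B$ define
$$\Psi(B)=\min_{G\in\mathcal C}\{\operatorname{pen}(G)+d_{\triangle,e}(G,B)\}.$$
This is the minimal value of the criterion when the labels are $I_B(X_i)$. For fixed $B$ it depends only on $\xi$, and $|\Psi(B)-\Psi(B')|\le d_{\triangle,e}(B,B')$.

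Subtracting $\Psi(\varnothing)$ from the penalty does not change $\hat G$, so we may assume that $|\Psi|\le1$. For nonrandom $B$, put $\bar\Psi(B)=E\Psi(B)$ under the uniform design. Then
$$|\bar\Psi(B)-\bar\Psi(B')|\le d_\triangle(B,B'). \tag{7}$$

The next lemma says that a classifier with small risk must charge a competitor nearly as much as the competitor gains in empirical risk.

**Lemma 3.** *Let $B,S\subseteq[0,1]^d$ be nonrandom and $0<h\le1$. For $h\le u\le1$, let $\pi_u$ have uniform design and Bayes set $B$, with $|f|=u$ on $S$ and $|f|=1$ elsewhere. Suppose that a penalized classifier has size at most $Q$, and risk at most $Q$ under every $\pi_u$. Then, under $\pi_h$, every random set $B'$ with finitely many values satisfies*
$$E[R_n(B)-R_n(B')]\le E\Psi(B')-\bar\Psi(B)+8Q\lceil\log_2(1/h)\rceil.$$

The last lemma supplies a competitor that gains by fitting the noise.

**Lemma 4.** *Let $f=t\in(0,1/2]$ on a set $S$ of probability $w$, where $1\le nw\le(18t)^{-2}$. Put $Z(S)=\sum_iZ_iI_S(X_i)$. There is an event $F$, determined by the observations in $S$ and an independent uniform variable, that has conditional probability $1/2$ given the design and satisfies*
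$$-\frac1nE[Z(S)I_F]\ge tw.$$

**Proof of Theorem 4.** Put $Q=C_1\psi_\rho(\tau)$ and
$$t=\frac{c_2\tau}{\log^{2/\sigma}(e/\tau)},\qquad \delta=c_1(nt^2)^{-1/(1+\rho)},\qquad h=\frac t8,\qquad \ell=\lceil\log_2(2/t)\rceil.$$

*Choice of constants.* Whenever $\delta\le c_0$, the cells satisfy $nw_k\asymp c_1^{1+\rho}t^{-2}$. Choose $c_1$ so small that $nw_k\le(18t)^{-2}$. Next, we have
$$t\delta=c_1c_2^{-\sigma}\psi_\rho(\tau)\log^2(e/\tau),\qquad \ell\le C\log(e/c_2)\log(e/\tau).$$
We can therefore choose $c_2\le1/4$ so small that $nw_k\ge1$ and
$$Q\ell^2\le2^{-d-4}t\delta. \tag{8}$$

It suffices to bound the risk over $\mathcal P(\alpha,\alpha)$ from below by $ct^{1+\alpha}/\ell$. If $\delta>c_0h^\alpha$, then $\psi_\rho(t)\ge ct^{1+\alpha}$, and the bound follows from Theorem 1(b). Assume from now on that $\delta\le c_0h^\alpha$.

*Step 1: the penalty must favor larger sets at scale $\delta$.* Fix $0\le s\le3/4$, a group of cells, and a vector $\omega$. We apply Lemma 3 with $t$ in place of $h$, with $B=B_\omega$, and with $S$ the union of the cells having $\omega_k=1$. The laws $\pi_u$, $t\le u\le1$, belong to $\mathcal P(\infty,\alpha)$, because $f=-1$ outside $B$ and $P(S)\le\delta\le t^\alpha$.

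Under $\pi_t$, form $B'=B_{\omega'}$ by deleting each cell of $S$ for which the event of Lemma 4 occurs, using independent uniform variables for different cells. Deleting $S_k$ lowers $R_n$ by $-Z(S_k)/n$. Hence
$$E[R_n(B)-R_n(B')]\ge t\sum_k\omega_kw_k.$$
Given $\xi$, the deletions are independent and have probability $1/2$. Thus $\omega'$ is independent of $\xi$, and $E\Psi(B')=E\bar\Psi(B_{\omega'})$.

Let $g(p)$ be the mean of $\bar\Psi(B_\omega)$ when the $\omega_k$ are independent Bernoulli variables with parameter $p$. Averaging the inequality of Lemma 3 over such $\omega$ gives
$$g(p/2)-g(p)\ge tpW-8Q\ell.$$
Sum this over $p=1,1/2,\dots,2^{1-\ell}$. By (7), $|g(2^{-\ell})-g(0)|\le2^{-\ell}W\le tW/2$. Therefore
$$g(0)-g(1)\ge tW/2-8Q\ell^2.$$

Now sum over the $2^{d-1}$ groups. The left-hand sides telescope, and the values of $W$ add up to $\delta$. By (8),
$$\bar\Psi(B(s))-\bar\Psi(B(s+\delta))\ge\frac{t\delta}2-2^{d+2}Q\ell^2\ge\frac{t\delta}4. \tag{9}$$

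*Step 2: these preferences accumulate.* Since $\delta\le h^\alpha/4$, there is an integer multiple $\Delta$ of $\delta$ in $[h^\alpha/4,h^\alpha/2]$. Put $B=B(1/4)$ and $B'=B(1/4+\Delta)$. Summing (9) gives
$$\bar\Psi(B)-\bar\Psi(B')\ge t\Delta/4.$$

Take $S=B'\setminus B$ in Lemma 3. The laws $\pi_u$, $h\le u\le1$, belong to $\mathcal P(\alpha,\alpha)$, since $\Delta\le h^\alpha$. The lemma therefore applies with
$$Q'=\max\{Q,\mathcal R_n(\hat G,\mathcal P(\alpha,\alpha))\}.$$
Under $\pi_h$ we have $E[R_n(B)-R_n(B')]=-h\Delta=-t\Delta/8$. Hence
$$-\frac{t\Delta}8\le-\frac{t\Delta}4+8Q'(\ell+2),\qquad\text{that is,}\qquad Q'\ge\frac{t\Delta}{64(\ell+2)}.$$
On the other hand, (8), $d\ge2$ and $\ell\ge3$ imply
$$Q\le\frac{t\Delta}{64\ell^2}<\frac{t\Delta}{64(\ell+2)}.$$
Thus $Q'$ equals the maximal risk over $\mathcal P(\alpha,\alpha)$, and this risk is at least $ct^{1+\alpha}/\ell$. $\square$

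## 6. Proofs of the lemmas

**Proof of Lemma 1.** Suppose that $t>0$. Then
$$\Lambda(G)=\int_{G^*\setminus G}(|f|+t)\,dP+\int_{G\setminus G^*}(|f|-t)\,dP.$$
Since
$$|f|-t\ge\tfrac13(|f|+t)-\tfrac43t\,I(|f|\le2t),$$
we obtain
$$\tfrac13D_t(G)-\tfrac43|t|\,m(2|t|)\le\Lambda(G)\le D_t(G).$$
For $t<0$ the two regions exchange roles, and the same inequalities hold.

The criterion $R_n-tP_n$ differs from $\Lambda_n$ by a quantity that does not depend on $G$. So $\Lambda_n(\hat G)\le\Lambda_n(G^\circ)$, and
$$\Lambda(\hat G)\le\Lambda(G^\circ)+2V_t(\mathcal C)+\tfrac14D_t(\hat G)+\tfrac14D_t(G^\circ).$$
Combining the last two displays proves the lemma. $\square$

**Proof of Lemma 2.** Condition on the first part of the sample. Consider $n_2$ i.i.d. centered variables, bounded by $b$ and with variance at most $v$. By Bernstein's inequality, their average exceeds $\sqrt{2v\lambda}+b\lambda/3$ in absolute value with probability at most $2e^{-n_2\lambda}$.

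For each ordered pair of candidates, apply this to the centered versions of $I_{H\triangle H'}(X)$, $I_{H\setminus H'}(X)$ and $(2Y-1)(I_{H'}-I_H)(X)$. The total failure probability is at most $6M^2e^{-n_2\lambda}=1/n$.

For each of the sets $S=H\triangle H'$ and $S=H\setminus H'$, we get $|P_n(S)-P(S)|\le P(S)/2+4\lambda/3$. This proves the second assertion, and also gives $d_\triangle(H,H')\le2d_{\triangle,e}(H,H')+3\lambda$. The deviation in the first assertion is then at most
$$\sqrt{2\lambda\,(2d_{\triangle,e}(H,H')+3\lambda)}+2\lambda/3\le T(H,H').\qquad\square$$

**Proof of Lemma 3.** We couple the laws $\pi_u$. Let $U_1,\dots,U_n$ be independent uniform variables, independent of $\xi$. At level $u$, let the label of $X_i$ differ from $I_B(X_i)$ exactly when $X_i\in S$ and $U_i\le(1-u)/2$. Denote the corresponding empirical risk and classifier by $R_n^u$ and $\hat G^u$, and put
$$J(u)=E\min_{G\in\mathcal C}\{R_n^u(G)-R_n^u(B)+\operatorname{pen}(G)\}.$$
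Then $J(1)=\bar\Psi(B)$. Since $R_n^h(G)\le R_n^h(B')+d_{\triangle,e}(G,B')$, we also have
$$J(h)\le E[R_n^h(B')-R_n^h(B)+\Psi(B')].$$
It thus suffices to show that $J(u')\le J(u)+8Q$ whenever $h\le u\le u'\le\min(2u,1)$.

Let $\mu$ and $\mu_n$ be the law and the empirical measure of the pairs $(X_i,U_i)$. Set
$$A_G=\big((G\triangle B)\cap S\big)\times\Big(\frac{1-u'}2,\frac{1-u}2\Big].$$
Passing from $u$ to $u'$ increases $R_n^u(G)-R_n^u(B)$ by exactly $2\mu_n(A_G)$. Evaluating the level $u'$ criterion at $\hat G^u$ gives
$$J(u')\le J(u)+2E\mu_n(A_{\hat G^u}).$$
Since $u'-u\le u$, the quantity $2\mu(A_G)$ is at most the excess risk of $G$ under $\pi_u$. Hence $2E\mu(A_{\hat G^u})\le Q$.

Let $\varepsilon\le Q$ be the size of the classifier. For $G$ in an $\varepsilon$-bracket $[G^L,G^U]$, replace $G\triangle B$ by $(G^U\setminus B)\cup(B\setminus G^L)$ in the definition of $A_G$. This gives at most $e^{n\varepsilon}$ nonrandom sets $A'$. Each $A_G$ is contained in one of them that satisfies $\mu(A')\le\mu(A_G)+\varepsilon$. For each $A'$,
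$$E\exp\{n(\mu_n(A')-2\mu(A'))\}\le\exp\{n\mu(A')(e-3)\}\le1.$$
By Jensen's inequality, $E\max_{A'}(\mu_n(A')-2\mu(A'))\le\varepsilon$. It follows that $E\mu_n(A_{\hat G^u})\le Q+3\varepsilon\le4Q$. $\square$

**Proof of Lemma 4.** Condition on the design, and let $\nu$ be the number of design points in $S$. Then $Z(S)$ is a sum of $\nu$ independent signs with mean $t$. Let $z$ be a median of this sum. Let $F$ be the event $\{Z(S)<z\}$, together with a randomized part of $\{Z(S)=z\}$ that brings its probability to $1/2$. Conditionally on the design,
$$-E[Z(S)I_F]=\tfrac12\big(E|Z(S)-z|-t\nu\big).$$

Let $\zeta$ be the difference of two independent copies of $Z(S)$. Then $E\zeta^2\ge3\nu/2$ and $E\zeta^4\le12\nu^2$. For $\nu\ge1$, Hölder's inequality gives
$$E|Z(S)-z|\ge\tfrac12E|\zeta|\ge\frac{(E\zeta^2)^{3/2}}{2(E\zeta^4)^{1/2}}\ge\frac{\sqrt\nu}4.$$
The resulting bound is trivial for $\nu=0$.

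Now average over the design. Since $nw\ge1$, Hölder's inequality also gives $E\sqrt\nu\ge(E\nu)^{3/2}(E\nu^2)^{-1/2}\ge\sqrt{nw/2}$. Therefore
$$-E[Z(S)I_F]\ge\tfrac12\big(\sqrt{nw}/6-tnw\big)\ge tnw,$$
where the last step uses $t\sqrt{nw}\le1/18$. $\square$

## Appendix

We use two standard facts. Let $\mathcal F$ be a countable class of functions of $(X,Y)$ with $|g|\le2$ and $Eg^2<v^2$. Let $\Gamma$ be the supremum over $\mathcal F$ of the absolute difference between the empirical and the true mean. Put
$$\mathcal J=\int_0^v\sqrt{1+\log N_{[\,]}(x,\mathcal F,L_2(\pi))}\,dx,$$
where $N_{[\,]}$ is the bracketing number. Then
$$E\Gamma\le C\Big(\frac{\mathcal J}{\sqrt n}+\frac{\mathcal J^2}{nv^2}\Big),\qquad E\Gamma^2\le C\big((E\Gamma)^2+n^{-2}\big). \tag{10}$$
The first inequality is Lemma 3.4.2 of van der Vaart and Wellner (1996). The second is the Hoffmann-Jørgensen moment inequality [Ledoux and Talagrand (1991), Theorem 6.20].

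**Lemma 5.** *Under the entropy bound in* (A2), *$EV_t(\mathcal N)\le C\psi_\rho(|t|)$ for $0<|t|\le1/4$, where $C$ depends only on $A$ and $\rho$.*

**Proof.** Let $\Gamma(\delta)$ be the supremum of $|\Lambda_n(G)-\Lambda(G)|$ over $G\in\mathcal N$ with $d_\triangle(G)\le\delta$, and zero if there is no such $G$. A bracket of sets of width $x^2/4$ gives an $L_2$-bracket of width at most $x$ for the functions $(2Y-1+t)(I_{G^*}-I_G)(X)$. For $\delta\le1$, we may thus apply (10) with $v=2\sqrt\delta$ and $\mathcal J\le C\delta^{(1-\rho)/2}$. Since $\Gamma(\delta)=\Gamma(1)$ for $\delta>1$, we obtain
$$E\Gamma(\delta)^2\le C\delta^{1-\rho}/n\qquad\text{for all }\delta\ge n^{-1/(1+\rho)}.$$

Put $\delta_0=(nt^2)^{-1/(1+\rho)}$. Splitting $\mathcal N$ into dyadic shells gives
$$V_t(\mathcal N)\le\Gamma(\delta_0)+\sum_{k\ge1}\big(\Gamma(2^k\delta_0)-2^{k-3}|t|\delta_0\big)_+.$$
Using $(x-y)_+\le x^2/(4y)$, we conclude that
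$$EV_t(\mathcal N)\le\frac{C\delta_0^{(1-\rho)/2}}{\sqrt n}+\frac{C\delta_0^{-\rho}}{n|t|}\sum_{k\ge1}2^{-k\rho}\le C'|t|\delta_0=C'\psi_\rho(|t|).\qquad\square$$
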